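\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}

\title{The Computational Cost of Rare-Event Simulation\\ for Random Forest and Neural Network Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total time needed to estimate the probability $p$ that a machine learning predictor exceeds a threshold, including the time spent designing the sampler. Crude Monte Carlo needs about $1/p$ runs, and enumerating dominating points can take longer still. We prove that a small sample, cut into random blocks of features and recombined in all possible ways, estimates every event almost as well as if the recombined points were independent. This identifies the optimal worst-case cost for voting forests of depth $k$ with independent inputs. Up to a polynomial in the model size it is $p^{-\alpha_k}$, in the sense of the best exponent, where $\alpha_k$ is the exponent of clique detection in $k$-uniform hypergraphs. Recent clique algorithms give $\alpha_k<1$, so crude Monte Carlo is beaten by a power on all such forests. The gain extends to mixture importance samplers, regression forests and well-conditioned correlated Gaussian inputs. Using recent subexponential model counting, we also show that the exponent drops to zero at all but an arbitrarily small set of thresholds, for bounded-depth forests and for norm-bounded ReLU networks of any width.
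\end{abstract}

\section{Introduction}

When a learned predictor is placed in a safety-critical system, its risk is often summarized by a probability $p=P(g(X)\geq\gamma)$. Here $g$ is the predictor, $X$ is a random input, and $\gamma$ is the level at which a failure occurs. Since $p$ should be tiny, the roughly $1/p$ evaluations required by crude Monte Carlo are hard to afford. On the other hand, the evaluator usually knows every split and weight of the model, and can hope to exploit them.

Bai, Huang, Lam and Zhao \cite{BHLZ} showed one way to do so. They find all dominating points of the rare-event set through a sequence of mixed integer programs, and run importance sampling (IS) from a mixture centered at these points. Their guarantee is asymptotic for a fixed predictor, and it counts simulation runs but not the search. In high dimension there can be more than $1/p$ dominating points (Example~\ref{ex:many}). This leaves open the question behind their approach: once all computation is counted, does knowing the model always allow us to beat crude Monte Carlo, and by how much?

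We answer this question for forests of bounded depth, with any number of trees and features. In the following summary we ignore polynomial factors in the model size and arbitrarily small additions to exponents.
\begin{itemize}
\item \emph{At every threshold}, a voting forest of depth $k\geq2$ with independent inputs can be handled in time $p^{-\alpha_k}$, and no smaller exponent is possible in the worst case. The constant $\alpha_k$ is the clique exponent of Definition~\ref{def:alpha}. More generally, any mixture IS that needs $R$ runs can be replaced by a procedure of cost $R^{\alpha_k}$ (Theorem~\ref{thm:main}). For Gaussian inputs whose covariance has condition number $\kappa$, the cost is at most $p^{-1+(1-\alpha_k)/\kappa}$ (Corollary~\ref{cor:gauss}).
\item \emph{At most thresholds}, and again with independent inputs, the time can be made $p^{-\delta}$ for any $\delta>0$. This is asymptotic optimality with the design cost included. It also holds for ReLU networks of bounded depth and bounded $\ell_1$ weights (Theorem~\ref{thm:generic} and Corollary~\ref{cor:ldp}).
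\end{itemize}

Our main tool is a statement about arbitrary events. Split the features at random into $\ell$ blocks, draw $n$ inputs, and form all $n^\ell$ points obtained by taking each block from one of the inputs. These points are highly dependent. We show that $n\approx p^{-1/\ell}$ is nevertheless enough, which is the least one could hope for (Theorem~\ref{thm:recomb}). Estimation in any dimension thus becomes a search over a grid of about $1/p$ points. For a forest this search is a clique problem, and it can be solved without visiting the whole grid.

Two conclusions use algorithms from preprints of late 2026, stated in Section~\ref{sec:tools}: the inequality $\alpha_k<1$ for $k\geq3$, and Theorem~\ref{thm:generic} with its corollary. Theorems~\ref{thm:recomb} and~\ref{thm:main} and Corollary~\ref{cor:gauss} do not depend on these preprints. Our polynomial factors are large, so the results concern complexity rather than practice, and we report no experiments.

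Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:results} gives the procedures and their guarantees. Section~\ref{sec:form} puts forests and networks into the forms these procedures need, and Section~\ref{sec:proofs} proves the theorems.

\section{Related Work}\label{sec:lit}

Mixtures over dominating points go back to \cite{SB}, and were developed for learned predictors in \cite{BHLZ,Arief}. The expense of finding all the points motivates the probabilistic efficiency of \cite{BHLZ2}, under which the most significant points suffice in a fixed-dimensional large deviations regime. Small mixtures for certain exit problems with exponentially many regions are constructed in \cite{SF}. Multilevel splitting is applied to networks in \cite{Webb}. These works do not bound the total time uniformly over forests. To our knowledge, no exponent below one was known for this class at any depth $k\geq2$.

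The closest complexity result is due to Cardinal, Nummenpalo and Welzl \cite{CNW}. They sample solutions of a 2-CNF formula with solution density $p$ in time $p^{-0.617}$, up to a polynomial, and ask whether an exponent below one is possible for 3-CNF. Hashing reduces approximate counting to satisfiability in general \cite{Stock}, but its constraints do not preserve the depth of a forest. Model counting is used for quadrature of networks in \cite{FGZ}.

Averaging over recombined samples gives a multi-sample U-statistic, studied under the names tensor Monte Carlo \cite{Ait} and product-form estimation \cite{KCJ}. What we add is random blocking and an exponent-optimal guarantee for every integrand. The fact that a random block carries only its share of the information is familiar from min-entropy sampling \cite{NZ,Vadhan}. We express it through hypercontractivity near $L^1$, in the spirit of \cite{AG,NW}, and combine it with a truncation like that of \cite{CD}. We also use defensive mixtures \cite{Hest}, and conditioning on Gaussian factors as in \cite{GL}.

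The passage from constraint satisfaction to cliques follows \cite{Wil,LVW}, and the treatment of large leaf values follows \cite{NLZ,ABDN}. Our sparsification of networks is Maurey's sampling argument, as used in \cite{Bart}.

\section{Problem Setting}\label{sec:setting}

\subsection{Rare-Event Probability Estimation}

Let $X$ be a random vector in $\mathbb R^d$. Write $S=\{x:g(x)\geq\gamma\}$ and $p=p(\gamma)=P(X\in S)>0$. A \emph{forest} is a sum of decision trees with axis-parallel splits and rational leaf values. It is a \emph{voting forest} if all leaf values are $0$ or $1$. It has \emph{order} $k$ if each root-to-leaf path involves at most $k$ distinct features. In particular, depth at most $k$ implies order $k$.

\begin{example}[Statistical Robustness \cite{Webb,BHLZ}]
Let $g$ count the trees of a binary classifier that vote against the correct label of a point $x_0$. Take $X\sim N(x_0,\sigma^2I)$ and let $\gamma$ be the size of a majority. Then $p$ is the probability that noise changes the decision.
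\end{example}

\begin{example}[Many Dominating Points]\label{ex:many}
Take $X\sim N(0,I)$, $g(x)=\sum_{i=1}^dI(x_i\geq1)$ and $\gamma=d/2$, with $d$ even. Every $0$--$1$ vector with $d/2$ ones is a closest point of $S$ to the origin, and hence a dominating point. There are $2^{d-o(d)}$ of them, whereas $p=e^{-cd+o(d)}$ with $c\approx0.314$. For large $d$ their number exceeds $p^{-2}$, although this probability is just a binomial tail.
\end{example}

\subsection{Importance Sampling and Total Cost}

The split points of a forest divide the $i$th axis into a finite set $\Omega_i$ of cells. We may therefore regard $S$ as a subset of $\Omega=\prod_i\Omega_i$. If the features are independent, $X$ induces a product distribution $\pi$ on $\Omega$. An IS distribution $\nu$ has \emph{relative second moment}
\[
\frac1{p^2}\sum_{x\in S}\frac{\pi(x)^2}{\nu(x)},
\]
which is the usual measure of the number of runs it needs. Crude Monte Carlo has $\nu=\pi$ and relative second moment $1/p$. A mixture of mean shifts induces a mixture of product distributions on $\Omega$. By the Cauchy--Schwarz inequality, passing to cells does not increase its second moment.

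An \emph{$\eps$-estimate} is a random $\hat p$ with $P(|\hat p-p|\leq\eps p)\geq2/3$. Medians of repetitions reduce the failure probability at logarithmic cost, and we use this freely for subroutines. Time is measured on a randomized random-access machine. As is customary in simulation, we give unit cost to arithmetic and comparisons on probabilities, to evaluating a marginal distribution function, and to drawing from a one-dimensional distribution restricted to an interval.

Throughout, $M\geq2$ is a known bound on the description length of $(g,\gamma)$, on $d$, on the number of mixture components, and on $\log(1/p)$. The letter $C$ denotes constants that depend only on fixed parameters such as $k,\eps,\delta$. Logarithms are natural.

\subsection{Clique Detection and Counting}\label{sec:tools}

An $\ell$-clique in a $k$-uniform hypergraph is a set of $\ell$ vertices all of whose $k$-subsets are edges.

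\begin{definition}\label{def:alpha}
For $k\geq2$, call $(\ell,\beta)$ \emph{$k$-admissible} if $\ell>k$, $\beta\geq k$, and a bounded-error algorithm detects $\ell$-cliques in $k$-uniform hypergraphs on $n$ vertices in time $O(n^\beta)$. The \emph{clique exponent} $\alpha_k$ is the infimum of $\beta/\ell$ over these pairs.
\end{definition}

Exhaustive search gives $\alpha_k\leq1$. Triangle detection by matrix multiplication gives $\alpha_2\leq\omega/3<0.8$. We quote three further results.
\begin{enumerate}
\item[(A)] \emph{Counting from detection} \cite{DLM}. Fix $\ell$. Suppose an $\ell$-uniform hypergraph on $n$ vertices is given by an oracle that tells, for $\ell$ disjoint vertex sets, whether some edge has a vertex in each. With $\zeta^{-2}(\log n)^{C}$ oracle calls, and $O(n)$ times as many other operations, one can compute a $\zeta$-estimate of the number $e$ of edges. If $e>0$, one can also sample at this cost so that each edge is returned with probability $(1\pm\zeta)/e$.
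\item[(B)] \emph{Hypercliques} (\cite{Fischer,ALPPW}, and \cite{CIMY} for $k=3$). For every $k\geq3$ there is a $k$-admissible pair with $\beta<\ell$. Hence $\alpha_k<1$.
\item[(C)] \emph{Subexponential counting} (\cite{Ring}; see also the account of Anthropic's algorithm in \cite{Maj}). For every $\delta>0$, the solutions of a 3-CNF formula with at most $m$ variables and $m$ clauses can be counted in time $O(2^{\delta m})$.
\end{enumerate}

\section{Efficient Estimation via Recombination and Subsampling}\label{sec:results}

We begin with an estimator for the mean of any function $F\geq0$ under a product distribution $\nu=\bigotimes_i\nu_i$ on $\Omega$. Write $[n]=\{1,\dots,n\}$.

\begin{algo}[Recombination]\label{alg:recomb}\
\begin{enumerate}
\item Give each feature $i$ an independent uniform color $c(i)\in[\ell]$.
\item Draw $X^{(1)},\dots,X^{(n)}$ independently from $\nu$.
\item For $a\in[n]^\ell$, let $X^a$ be the point whose features of color $j$ are copied from $X^{(a_j)}$, for each $j$.
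\item Output $Z=n^{-\ell}\sum_{a\in[n]^\ell}F(X^a)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:recomb}
Suppose that each $\nu_i$ gives mass at least $1/B$ to every cell, that $E_\nu F=p>0$, and that $E_\nu F^2\leq Rp^2$. For $\eps,\delta\in(0,1)$ put
\[
H=(e^2B)^{\log(2^\ell/\eps)/\log(1+\delta)}.
\]
Then $Z$ is unbiased, and $E|Z-p|\leq3\eps p$ whenever
\[
n\geq2^\ell\eps^{-2}H\,R^{(1+\delta)/\ell}.
\]
\end{theorem}

The theorem assumes nothing about the shape of $F$, and $H$ is polynomial in $B$. The exponent $1/\ell$ cannot be lowered: for an indicator $F$ we have $R=1/p$ and $P(Z>0)\leq n^\ell p$. The condition on the cells is easy to arrange. Replace $\nu$ by its \emph{defensive version} $\bar\nu=\bigotimes_i\bar\nu_i$, where
\begin{equation}\label{eq:def}
\bar\nu_i=\Big(1-\frac1{2d}\Big)\nu_i+\frac1{2d}\,\mathrm{Uniform}(\Omega_i).
\end{equation}
Then $\bar\nu\geq\nu/2$ pointwise, and we may take $B=2d\max_i|\Omega_i|\leq M^C$.

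A plain variance calculation does not prove Theorem~\ref{thm:recomb}. For the event that $m$ fair coins all land heads, and $\ell=2$, one has $EZ^2/p^2\geq(3/2)^m/n$. This is exponentially large at $n\approx2^{m/2}$. The excess comes from rare unbalanced colorings, and the proof removes such contributions by truncation. The guarantee is thus of the probabilistic kind advocated in \cite{BHLZ2}.

Computing $Z$ by clique detection gives our main result.

\begin{theorem}\label{thm:main}
Fix $k\geq2$ and $\eps,\delta\in(0,1)$. Let $g$ be a forest of order $k$ and let $X$ have independent features. Suppose we are given a mixture of product distributions and a bound $R$ on its relative second moment.
\begin{enumerate}
\item[(a)] If $g$ is a voting forest, an $\eps$-estimate of $p$ can be computed in time $M^CR^{\alpha_k+\delta}$. In particular, given any lower bound $q\leq p$, time $M^Cq^{-\alpha_k-\delta}$ suffices.
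\item[(b)] For arbitrary rational leaf values, the same holds with $\alpha_{2k}$ in place of $\alpha_k$.
\item[(c)] The exponent in (a) is optimal. Suppose an algorithm, given $q\leq p$, computes a $\frac12$-estimate in time $M^Cq^{-\alpha}$ for all voting forests of depth $k$ with standard Gaussian input. Then $\alpha\geq\alpha_k$.
\end{enumerate}
\end{theorem}

The voting forests of order two therefore cost at most $M^Cp^{-0.8}$, and by (B) every fixed order has an exponent below one. The theorem also accelerates a dominating-point mixture, whether or not its list of points is complete. A CNF formula is a voting forest with one tree per clause, so for $k=3$ we obtain a positive answer to the estimation analogue of the question in \cite{CNW}. The same observation explains the restriction on the order. An exponent below one for unbounded order would solve general CNF satisfiability on $d$ variables in time $2^{(1-\Omega(1))d}$, up to a polynomial.

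Part of the gain survives dense correlations between the features.

\begin{corollary}\label{cor:gauss}
Let $X\sim N(\mu,\Sigma)$, where $\Sigma$ is positive definite with condition number $\kappa$, and let $g$ be a voting forest of order $k\geq2$. Given $q\leq p$, an $\eps$-estimate of $p$ can be computed in time
\[
M^C\,q^{-1+(1-\alpha_k)/\kappa-\delta}.
\]
For arbitrary rational leaf values, $\alpha_k$ is replaced by $\alpha_{2k}$.
\end{corollary}

In the hard instances for Theorem~\ref{thm:main}(c), a few votes among very many change $p$ by a large power. We can do much better when the threshold is less delicate. Call $g:\mathbb R^d\to[0,1]$ a \emph{normalized predictor} if it is one of the following.
\begin{enumerate}
\item[(i)] A weighted average of trees of depth at most $k$, with leaf values in $[0,1]$.
\item[(ii)] A network of at most $k$ layers, with inputs clipped to $[-1,1]$ and output clipped to $[0,1]$. Each neuron computes $\max(w^Ty+b,0)$ from the previous layer $y$, where $\|w\|_1+|b|\leq W$ and $W\geq1$.
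\end{enumerate}
The constants $k$ and $W$ are fixed. The number of trees, the width and the dimension are unrestricted. For any fixed $\eta>0$, Section~\ref{sec:form} constructs a \emph{random vote} for $g$. This is a random $\{0,1\}$-valued decision tree $V$ of depth at most $C$, which can be drawn in time $M^C$ and satisfies
\begin{equation}\label{eq:vote}
|EV(x)-g(x)|\leq\eta/4\qquad\text{for all }x.
\end{equation}

\begin{algo}[IS from a Subsampled Forest]\label{alg:sub}\
\begin{enumerate}
\item Draw $T=\lceil8\eta^{-2}\log(1/q)\rceil$ independent votes $V_1,\dots,V_T$.
\item Set $S'=\{x:T^{-1}\sum_tV_t(x)\geq\gamma-\eta/2\}$.
\item Round up the cell probabilities of this small forest, as specified in Section~\ref{sec:proofs}. Use (C) to normalize and sample the rounded measure restricted to $S'$.
\item Estimate $P(X\in S\cap S')$ by IS from this distribution, with $O(\eps^{-2}q^{-\delta/2})$ runs.
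\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:generic}
Fix $\eps,\delta,\eta\in(0,1)$. Let $g$ be a normalized predictor and let $X$ have independent features. Given $q\in(0,1)$, one can compute in time $M^Cq^{-\delta}$ a number that is an $\eps$-estimate of $p(\gamma)$ whenever
\begin{equation}\label{eq:regular}
p(\gamma)\geq q\qquad\text{and}\qquad p(\gamma-\eta)\leq q^{-\delta/4}p(\gamma).
\end{equation}
For every $g$, $X$ and $q$, the thresholds $\gamma\in[0,1]$ that satisfy the first condition but not the second have Lebesgue measure at most $4\eta/\delta$.
\end{theorem}

In a large deviations regime this takes a more familiar form.

\begin{corollary}\label{cor:ldp}
Consider a sequence of such problems with $k,W$ fixed and $\log M_N=o(N)$. Suppose that $-N^{-1}\log p_N(\gamma)\to\Lambda(\gamma)\in[0,\infty]$ for every $\gamma$. Let $\gamma$ be a point of left continuity of $\Lambda$ with $0<\Lambda(\gamma)<\infty$. Then, for every $\delta>0$, an $\eps$-estimate of $p_N(\gamma)$ can be computed in total time $p_N(\gamma)^{-\delta}$ for all large $N$.
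\end{corollary}

Since $\Lambda$ is monotone, the continuity requirement excludes only countably many thresholds.

\section{Tractable Formulations for Prediction Models}\label{sec:form}

\subsection{Formulation for Random Forests}

A random vote for a normalized forest is immediate. Choose a tree $f_t$ according to its weight, draw $U$ uniformly from $(0,1)$, and let $V(x)=I(f_t(x)>U)$. Then $EV(x)=g(x)$.

We turn to the grid of Algorithm~\ref{alg:recomb}. Call $a\in[n]^\ell$ a \emph{hit} if $X^a\in S$.

\begin{lemma}\label{lem:detect}
Let $g$ be a forest of order $k$. Let $(\ell,\beta)$ be $k$-admissible if $g$ is a voting forest, and $2k$-admissible otherwise. For any $A_1,\dots,A_\ell\subset[n]$, one can decide with bounded error, in time $M^Cn^{\beta+\delta}$, whether $A_1\times\dots\times A_\ell$ contains a hit.
\end{lemma}

\begin{proof}
Whether a leaf is reached depends on features of at most $k$ colors. Assign each leaf to a $k$-set $J\subset[\ell]$ containing these colors. Then
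\begin{equation}\label{eq:tables}
g(X^a)=\sum_{|J|=k}g_J(a_J).
\end{equation}
The $m=\binom\ell k$ tables $g_J$ can be computed in time $M^Cn^k$.

\emph{Voting forests.} Each table takes values in $\{0,\dots,M\}$. Enumerate the vectors $(v_J)$ in this range with $\sum_Jv_J\geq\gamma$. For each, form a hypergraph on the disjoint union of the $A_j$, whose edges are the tuples $a_J$ with $g_J(a_J)=v_J$. An $\ell$-clique must have one vertex of each color. A hit therefore exists exactly when one of these at most $(M+1)^m$ hypergraphs has an $\ell$-clique.

\emph{General leaf values.} Clear denominators and absorb $\gamma$ into one table. We must decide whether $G_0\geq0$ for some $a$, where
\[
G_i=\sum_J\lfloor g_J(a_J)/2^i\rfloor,\qquad |g_J|<2^b,\qquad b\leq M^C.
\]
If $G_i\geq0$ then $G_0\geq0$. Moreover $G_i\leq2G_{i+1}+m$ and $G_b\leq0$. Taking the largest $i\leq b$ with $G_i\geq0$, we see that $G_0\geq0$ if and only if $G_i\in\{0,\dots,m\}$ for some $i\leq b$. This gives $M^C$ equations, each saying that a sum of $m$ tables is zero.

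Over all equations and all $a$, at most $M^Cn^\ell$ primes divide a nonzero sum. Reduce the entries modulo a random prime $Q\leq M^Cn^{2\ell}$, with this last $C$ large enough. With probability at least $0.9$ no false solution appears. Each equation now says that $m$ residues add up to $jQ$ for some $0\leq j<m$.

Write these numbers with $u$ digits in base $D=\lceil(mQ)^{1/u}\rceil$, where $u$ is a constant. Enumerate $j$ and the at most $m^u$ sequences of carries. Each choice leaves $u$ digit equations $\sum_Jr_{J,i}(a_J)=t_i$, with all terms $O(D)$. They hold together exactly when
\[
-\sum_{i=1}^u\Big(\sum_Jr_{J,i}(a_J)-t_i\Big)^2\geq0.
\]
After expansion the left side has the form \eqref{eq:tables}, with $2k$ in place of $k$ and integer entries $O(D^2)$. The enumeration used for voting forests now needs $O\big(D^{2\binom\ell{2k}}\big)$ clique instances. For $u$ large enough this is at most $M^Cn^{\delta/2}$, which leaves room for error reduction.
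\end{proof}

\subsection{Formulation for Neural Networks}

In a normalized network, the values in layer $j$ are at most $W^j$ in absolute value. Fix a perfect square $u$ and define a random approximation $\hat y$ to each value $y$ recursively. An input is rounded to a multiple of $u^{-1/2}$. For a neuron with weights $w\neq0$, draw indices $i_1,\dots,i_u$ independently with probabilities $|w_i|/\|w\|_1$. Build an independent approximation of each selected source, and put
\[
\hat y=\max\Big(b+\frac{\|w\|_1}u\sum_{v=1}^u\operatorname{sign}(w_{i_v})\,\hat y_{i_v},\ 0\Big).
\]
A neuron with $w=0$ is constant and is kept as it is.

Let $e_j$ be the supremum of $E|\hat y-y|$ over inputs $x$ and neurons in layer $j$. Then $e_0\leq u^{-1/2}$. Separating the error in the sources from the sampling error gives
\[
e_j\leq We_{j-1}+W^ju^{-1/2},\qquad\text{and so}\qquad e_k\leq(k+1)W^ku^{-1/2}.
\]
Choose $u$ so that the last bound is at most $\eta/4$. The clipped approximation $\hat g$ of the output depends on at most $u^k$ rounded inputs. Hence $V=I(\hat g>U)$, with $U$ uniform on $(0,1)$, is a decision tree of constant depth that satisfies \eqref{eq:vote}.

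\section{Proof of Theorems}\label{sec:proofs}

We first bound what a random subset of the features reveals about a function. Norms are taken over all the randomness involved.

\begin{lemma}\label{lem:hyper}
Let $X\sim\nu$, with $\nu$ as in Theorem~\ref{thm:recomb}. Let $\mathcal I\subset[d]$ contain each index independently with probability $\theta>0$, independently of $X$. For $0<t\leq1$ put $s=\min\{t,\theta t(eB)^t\}$. Then, for every $f\geq0$,
\[
\big\|E[f(X)\mid\mathcal I,X_{\mathcal I}]\big\|_{1+t}\leq\|f(X)\|_{1+s}.
\]
\end{lemma}

\begin{proof}
If $s=t$ this is Jensen's inequality, so assume $s<t$. First let $d=1$ and normalize $Ef=1$, so that $0\leq f\leq B$. Define $\psi_v(y)=y^{1+v}-1-(1+v)(y-1)$. Then $\psi_v(1)=\psi_v'(1)=0$, and for $0<y\leq B$,
\[
\frac{\theta\psi_t''(y)}{\psi_s''(y)}=\frac{\theta t(1+t)}{s(1+s)}\,y^{t-s}\leq\frac{\theta t(eB)^t}{s}=1.
\]
Integrating twice from $1$ gives $\theta\psi_t\leq\psi_s$ on $[0,B]$. The conditional expectation equals $f$ with probability $\theta$ and equals $1$ otherwise. Its moment of order $1+t$ is therefore
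\[
1+\theta E\psi_t(f)\leq1+E\psi_s(f)=Ef^{1+s}\leq(Ef^{1+s})^{(1+t)/(1+s)},
\]
where the last step uses $Ef^{1+s}\geq1$.

For general $d$ we use induction. Let $P_1$ be the conditional expectation operator for the first feature $x_1$, given its observation $y_1$. Let $P_2$ be the one for the remaining features $x_2$, given their observations $y_2$. Then
\[
\|P_1P_2f\|_{1+t}\leq\big\|\|P_2f\|_{L^{1+s}(x_1)}\big\|_{L^{1+t}(y_2)}
\leq\big\|\|P_2f\|_{L^{1+t}(y_2)}\big\|_{L^{1+s}(x_1)}\leq\|f\|_{1+s}.
\]
The middle step is Minkowski's integral inequality, which applies because $s\leq t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recomb}]
Given the coloring $c$, each $X^a$ has law $\nu$, so $E[Z\mid c]=p$. Put $f=F/p$. For a nonempty $J\subset[\ell]$, let $f_J$ be the conditional expectation of $f$ given $c$ and the features with colors in $J$. These features form a random set as in Lemma~\ref{lem:hyper}, with $\theta=|J|/\ell$.

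Choose $t$ so that $(e^2B)^t=1+\delta$. Then $t\leq1$, $H^t=2^\ell/\eps$, and $s(1+t)\leq\theta t(1+\delta)$. Jensen's inequality under the probability measure $f\nu$ gives $Ef^{1+s}\leq(Ef^2)^s\leq R^s$. Since $R\geq1$, the lemma yields
\[
Ef_J^{1+t}\leq R^{s(1+t)}\leq R^{\theta t(1+\delta)}.
\]
With $K_J=HR^{(1+\delta)|J|/\ell}$, it follows that
\begin{equation}\label{eq:bad}
E[f\,I(f_J>K_J)]=E[f_J\,I(f_J>K_J)]\leq K_J^{-t}Ef_J^{1+t}\leq2^{-\ell}\eps.
\end{equation}

Let $f'=f\,I(f_J\leq K_J\text{ for all }J\neq\emptyset)$. Write $Z=Z'+Z''$, where $Z'=pn^{-\ell}\sum_af'(X^a)$. Both parts are nonnegative, and \eqref{eq:bad} gives
\begin{equation}\label{eq:first}
EZ''\leq\eps p.
\end{equation}

Now fix $c$, and let $a,a'$ agree exactly in the positions $J$. If $J$ is empty, then $X^a$ and $X^{a'}$ are independent. Otherwise they share the features with colors in $J$, and the other features of $X^{a'}$ are independent of $X^a$. In that case
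\[
E[f'(X^a)f'(X^{a'})\mid c]\leq E[f'(X^a)f_J(X^a)\mid c]\leq K_J.
\]
At most a fraction $n^{-|J|}$ of all pairs agree on $J$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}(Z'\mid c)\leq p^2\sum_{J\neq\emptyset}K_Jn^{-|J|}=p^2H\Big[\big(1+R^{(1+\delta)/\ell}/n\big)^\ell-1\Big].
\end{equation}
For $0\leq y\leq1$ we have $(1+y)^\ell-1\leq2^\ell y$. Under the assumption on $n$, the variance is thus at most $\eps^2p^2$. We conclude that
\[
E|Z-p|\leq E\big|Z'-E[Z'\mid c]\big|+2EZ''\leq3\eps p.\qedhere
\]
\end{proof}

Note that \eqref{eq:first} and \eqref{eq:var} hold for every $n$. In particular,
\begin{equation}\label{eq:second}
E(Z')^2\leq2^\ell Hp^2\big(1+R^{1+\delta}/n^\ell\big).
\end{equation}
The next lemma evaluates the estimator without running through the grid.

\begin{lemma}\label{lem:sum}
In the setting of Lemma~\ref{lem:detect}, draw the grid from a defensive product distribution $\bar\nu$. For a set $D\subset\Omega$ whose membership can be tested in time $M^C$, let
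\[
Z(D)=n^{-\ell}\sum_aI(X^a\in S\cap D)\,\frac{\pi(X^a)}{\bar\nu(X^a)}.
\]
For $\zeta\in(0,1)$, one can compute $Z(D)$ to within $\zeta(Z(\Omega)+e^{-M})$, with bounded error probability, in time $(M/\zeta)^Cn^{\beta+2\delta}$.
\end{lemma}

\begin{proof}
The likelihood ratio factors over the colors as $\prod_jw_j(a_j)$, and any subproduct is at most $B^d$. Discard from the $j$th list the indices with $w_j<\zeta e^{-M}B^{-d}$. This changes $Z(D)$ by at most $\zeta e^{-M}$. Sort the remaining indices of each list into $(M/\zeta)^C$ classes, within which $w_j$ varies by a factor of at most $1+\zeta$. The grid splits into $(M/\zeta)^C$ boxes, and on each the likelihood ratio is constant up to a factor $(1+\zeta)^\ell$.

The hits in a box are the edges of an $\ell$-partite $\ell$-uniform hypergraph. An oracle call in (A) is answered by $\ell!$ applications of Lemma~\ref{lem:detect}, one for each matching of the query sets to the colors. By (A) we can estimate the number of hits to relative error $\zeta$. By sampling hits we can also estimate the fraction lying in $D$ to additive error $O(\zeta)$. Summing over the boxes gives total error $O(\zeta)Z(\Omega)$. Rescaling $\zeta$ finishes the proof, with logarithmic factors absorbed in the stated time.
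\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (a) and (b).} Choose a $k$-admissible pair with $\beta/\ell\leq\alpha_k+\delta$. For (b), use $2k$ instead of $k$. Let $\nu$ be the given mixture, and let $\bar\nu^1,\dots,\bar\nu^r$ be the defensive versions of its components. Let $D_j$ be the set of $x$ for which $j$ is the first index maximizing $\bar\nu^j(x)$. On $D_j$ we have $\bar\nu^j\geq\nu/2$. Define
\[
F_j=I_{S\cap D_j}\,\pi/\bar\nu^j,\qquad p_j=E_{\bar\nu^j}F_j.
\]
Then $\sum_jp_j=p$ and $E_{\bar\nu^j}F_j^2\leq2Rp^2$.

Let $Z_j$ be the output of Algorithm~\ref{alg:recomb} for $(F_j,\bar\nu^j)$, with
\[
n=\big\lceil2^\ell\eps^{-2}H\,(2Rr^2/\eps^2)^{(1+\delta)/\ell}\big\rceil\leq M^CR^{(1+\delta)/\ell}.
\]
If $p_j\geq\eps p/r$, then Theorem~\ref{thm:recomb} gives $E|Z_j-p_j|\leq3\eps p_j$. Otherwise unbiasedness gives $E|Z_j-p_j|\leq2\eps p/r$. Thus $E|\sum_jZ_j-p|\leq5\eps p$.

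Approximate each $Z_j$ by Lemma~\ref{lem:sum}, with $\zeta=\eps/r$ and total failure probability at most $0.1$. On each grid $EZ(\Omega)=p$, and $e^{-M}\leq p$. The sum of the error bounds therefore has expectation at most $2\eps p$. By Markov's inequality, the result is within $70\eps p$ of $p$ with probability at least $0.8$. The time is $M^CR^{(1+\delta)(\beta+2\delta)/\ell}$. Rescaling $\eps$ and $\delta$ proves both claims. For the special case, take $\nu=\pi$ and $R=1/q$.

\emph{Part (c).} Fix $\ell>k$ and a $k$-uniform hypergraph on $[n]$. Use standard Gaussian features $X_0$ and $X_{jv}$, for $j\in[\ell]$ and $v\in[n]$. Put $q=(6n)^{-\ell}/10$. Choose rational $\tau,\tau_0$ with $O(\log n)$ bits such that
\[
\frac1{2n}\leq P(X_{jv}>\tau)\leq\frac1n,\qquad q\leq P(X_0>\tau_0)\leq2q.
\]
Write $z_{jv}=I(X_{jv}>\tau)$. The forest consists of three groups of trees.
\begin{enumerate}
\item One tree computing $z_{j_1v_1}\cdots z_{j_kv_k}$ for every $j_1<\dots<j_k$ and every ordering $(v_1,\dots,v_k)$ of an edge. There are at most $(\ell n)^k$ such trees.
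\item For every $j$ and $v<v'$, $(\ell n)^k$ copies of the tree computing $1-z_{jv}z_{jv'}$. Let $T_2$ be the size of this group, and set $\gamma=T_2+\binom\ell k$.
\item $\gamma$ copies of the tree computing $I(X_0>\tau_0)$.
\end{enumerate}
If $X_0>\tau_0$ the threshold is reached, so $p\geq q$. Suppose $X_0\leq\tau_0$. If a row of $(z_{jv})$ has two ones, there are at most $T_2$ votes. Otherwise each $k$-set of rows contributes at most one vote from the first group. So the threshold is reached exactly when every row selects one vertex and these vertices form an $\ell$-clique.

Without a clique, then, $p\leq2q$. With a clique,
\[
p\geq(2n)^{-\ell}(1-1/n)^{(n-1)\ell}\geq(2en)^{-\ell}\geq10q.
\]
A $\frac12$-estimate separates the two cases. For fixed $\ell$ the forest has $M=O(n^{k+3})$, so cliques are detected in time $O(n^{\alpha\ell+C(k+3)})$. Here $C$ does not depend on $\ell$. Letting $\ell\to\infty$ gives $\alpha_k\leq\alpha$.
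\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We may assume $q\geq e^{-M}$. Let $\lambda$ be the smallest eigenvalue of $\Sigma$. Write $X=Y+Y'$ with independent $Y\sim N(\mu,\Sigma-\lambda I)$ and $Y'\sim N(0,\lambda I)$, and put $h=P(X\in S\mid Y)$.

In an eigenbasis of $\Sigma$, the coordinate pairs of $(X,Y)$ are independent and have squared correlation at most $\rho^2=1-1/\kappa$. For such Gaussian vectors, Nelson's inequality \cite{Nelson} states that $\|E[\varphi(X)\mid Y]\|_{1+\delta}\leq\|\varphi(X)\|_{1+\rho^2\delta}$. Hence
\[
Eh^{1+\delta}\leq p^{(1+\delta)/(1+\rho^2\delta)}\leq p^{1+\delta(1/\kappa-\delta)}.
\]
With $K=\eps^{-1/\delta}p^{1/\kappa-\delta}$, this gives $E[h\,I(h>K)]\leq\eps p$.

Given $Y$, the features of $X$ are independent. Let $\pi$ be their cell distribution and $\bar\pi$ its defensive version. Run Algorithm~\ref{alg:recomb} under $\bar\pi$ with $F=I_S\,\pi/\bar\pi\leq2$ and $n=\lceil q^{-1/(\kappa\ell)}\rceil$, choosing $(\ell,\beta)$ as in the previous proof. The output satisfies $E[Z\mid Y]=h$.

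Apply \eqref{eq:first} and \eqref{eq:second} conditionally on $Y$, with mean $h$ and $R=2/h$. When $h=0$ we have $Z=0$ and take $Z'=0$. The variable $Z^*=Z'I(h\leq K)$ then satisfies $0\leq Z^*\leq Z$ and $E(Z-Z^*)\leq2\eps p$. Moreover,
\[
E(Z^*)^2\leq2^\ell H\big(Kp+4q^{1/\kappa}Eh^{1-\delta}\big)\leq M^Cp^{1+1/\kappa-\delta},
\]
by Jensen's inequality and $q\leq p$. It follows that the average of $\lceil\eps^{-2}M^Cq^{-1+1/\kappa-\delta}\rceil$ independent copies of $Z$ has mean absolute error at most $5\eps p$.

By Lemma~\ref{lem:sum} with $\zeta=\eps$, each copy can be approximated in time $M^Cq^{-(\beta+2\delta)/(\kappa\ell)}$. The averaged error bound has expectation at most $2\eps p$. We multiply the two costs, apply Markov's inequality and rescale $\eps,\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
If $q>\eps/40$, crude Monte Carlo suffices. Otherwise use Algorithm~\ref{alg:sub}. Put $L=\log(1/q)$ and assume \eqref{eq:regular}.

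\emph{The subsampled event.} Fix $x$. By \eqref{eq:vote} and Hoeffding's inequality, if $g(x)\geq\gamma$ then $x\notin S'$ with probability at most $e^{-T\eta^2/8}\leq q$. Likewise, if $g(x)<\gamma-\eta$ then $x\in S'$ with probability at most $q$. Integrate over $x$ and apply Markov's inequality. With probability at least $0.9$ over the votes,
\begin{equation}\label{eq:sandwich}
P(X\in S\setminus S')\leq20qp\leq\eps p/2,\qquad
P(X\in S')\leq20\big(p(\gamma-\eta)+q\big)\leq40q^{-\delta/4}p.
\end{equation}

\emph{Rounding.} Consider only the features used by $V_1,\dots,V_T$, and the cells of positive probability cut out by their splits. The votes have constant depth, so their nodes and these cells number at most $m=O(L)$ in total. A \emph{configuration} $z$ selects one cell for each used feature. It determines membership in $S'$, and we denote its probability by $\pi(z)$.

Choose a constant $\xi>0$ with $\xi(L+2m)\leq\delta L/4$. Let $\mathcal G$ consist of $0$, $L+m$, and the numbers $\xi(1+\xi)^j<L+m$ for integers $j\geq0$. Then $|\mathcal G|=O(\log L)$. For a cell of probability $e^{-v}$, let $\tilde v$ be the largest element of $\mathcal G$ not exceeding $v$. If $\tilde v<L+m$, then $v\leq(1+\xi)\tilde v+\xi$. Define
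\[
\tilde\pi(z)=\exp\Big(-\sum_{\text{cells of }z}\tilde v\Big)\geq\pi(z),\qquad A=\sum_{z\in S'}\tilde\pi(z).
\]
There are at most $2^m$ configurations. Those with $\sum\tilde v\geq L+m$ therefore contribute at most $q$ to $A$. For all others, $\tilde\pi(z)\leq e^{\xi(L+2m)}\pi(z)\leq q^{-\delta/4}\pi(z)$. Under \eqref{eq:sandwich} we obtain
\begin{equation}\label{eq:A}
A\leq41q^{-\delta/2}p.
\end{equation}

\emph{Counting and sampling.} The \emph{type} of $z$ records, for each element of $\mathcal G$, how many of its cells have that rounded value. The type determines $\tilde\pi(z)$, and there are at most $(m+1)^{|\mathcal G|}=e^{O(\log^2L)}$ types.

Encode $z$ by one bit per cell. A Boolean circuit with $O(m)$ gates can check that the bits form a configuration of a given type in $S'$. Indeed, prefix disjunctions along each feature give all split comparisons, and each tree takes constantly many more gates. The remaining checks compare sums of bits with constants: one sum per feature, one per element of $\mathcal G$, and one for the votes. A sum of $b$ bits needs $O(b)$ gates, and each bit occurs in at most two sums.

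Adding one variable per gate gives a 3-CNF formula of size $O(m)$ with the same number of solutions. By (C) these can be counted in time $O(q^{-\delta/4})$, also when some bits are fixed. Summing over types gives $A$. To draw $z$ from $\tilde\pi/A$ on $S'$, choose a type in proportion to its total weight and then fix the bits one at a time, using the counts. Each of these two tasks takes time $O(q^{-\delta/2})$.

\emph{The estimator.} If $A=0$, return $0$. Otherwise draw $z$ as above, draw $X$ from its original law conditioned on $z$, and output
\[
A\,\frac{\pi(z)}{\tilde\pi(z)}\,I(g(X)\geq\gamma).
\]
This lies in $[0,A]$ and has mean $P(X\in S\cap S')\leq p$, so its variance is at most $Ap$. By \eqref{eq:A} and Chebyshev's inequality, an average of $O(\eps^{-2}q^{-\delta/2})$ outputs is within $\eps p/2$ of this mean with probability at least $0.9$. Together with \eqref{eq:sandwich}, this gives an $\eps$-estimate in time $M^Cq^{-\delta}$.

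\emph{Exceptional thresholds.} The function $\phi(\gamma)=\min\{-\log p(\gamma),L\}$ is nondecreasing with values in $[0,L]$. Hence
\[
\int_0^1\big(\phi(\gamma)-\phi(\gamma-\eta)\big)\,d\gamma\leq\eta L.
\]
At an exceptional threshold the integrand exceeds $\delta L/4$. Such thresholds thus have measure at most $4\eta/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
Take $q=e^{-2N\Lambda(\gamma)}$, and choose $\eta$ with $\Lambda(\gamma)-\Lambda(\gamma-\eta)<\delta\Lambda(\gamma)/2$. Then \eqref{eq:regular} holds for large $N$. The time in Theorem~\ref{thm:generic} is $M_N^Cq^{-\delta}=p_N(\gamma)^{-2\delta-o(1)}$, and $\delta$ is arbitrary.
\end{proof}

\end{document}
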